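# Directed Cycles Are the Worst Networks for Leader-Following Consensus of Linear Agents with Heterogeneous Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the input delays of a multi-agent system vary independently within individual bounds, neither a modal decomposition nor a frequency response is available, and the usual consensus criteria are only sufficient. This study derives exact conditions for a topology that is unknown or known only locally. The agents have identical linear dynamics of any order, the digraph is fixed, and the delays may vary arbitrarily fast. Each agent is assumed to track the leader when it listens to the leader alone. For any finite list of in-degrees and delay intervals, three properties are shown to be equivalent: consensus on every leader-following digraph, consensus on every directed cycle attached to the leader, and the absence of exponential amplification along strings of agents. The same condition is necessary and sufficient for the absence of exponential divergence on leaderless digraphs. For a given network, an agent-by-agent certificate made of sets of trajectories exists if and only if all finite lifts of the network reach consensus uniformly. These results follow from a Berger–Wang formula for the input-output operators of the agents, which are not compact. An example exhibits agents whose topology-independent delay margin is positive for a common time-varying delay, positive for heterogeneous constant delays, and zero for heterogeneous time-varying delays.

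## 1. Introduction

Vehicles and robots that cooperate over a network act on outdated information, and the age of this information differs between agents. A basic question for such multi-agent systems (MASs) is how much delay each agent can be allowed. When agents are added or rewired after the design stage, the answer should not depend on the topology.

Two special cases are well understood. If all agents share one delay, a network of identical agents splits into modes, as in Fax and Murray (2004). If the delays are constant, frequency responses give conditions that each agent can check separately (Tian and Liu, 2008; Lestas and Vinnicombe, 2010; Münz et al., 2010). For time-invariant agents it is also known that long cycles can lose stability (Peters et al., 2016), and that the stability of heterogeneous strings is governed by a joint spectral radius at each frequency (Rödönyi, 2019).

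Both tools are lost when the delays are heterogeneous and time-varying. For single integrators with link delays, Bliman and Ferrari-Trecate (2008) found exact margins in the other three combinations and a sufficient bound in this one. For general linear agents, sufficient conditions were given by Savino et al. (2016) and Jiang et al. (2022), among others. Lee, Lee and Park (2026) assigned separate bounds to each agent and obtained linear matrix inequalities of adjustable order. Their test is sufficient and concerns one given graph.

This study starts from the model of Lee, Lee and Park and characterizes the individual bounds that are admissible on every topology. Provided that each agent is stable when connected to the leader alone, the results are as follows.

- A finite list of in-degrees and delay intervals determines one number $\rho_\Sigma$. Consensus holds if $\kappa\rho_\Sigma<1$, where $\kappa$ is the Perron root of the normalized weights between followers. If $\kappa\rho_\Sigma>1$, a directed cycle with the same $\kappa$ diverges under periodic delays (Theorem 3). Hence $\rho_\Sigma\le1$ is necessary and sufficient for consensus on all leader-following digraphs (Corollary 1).
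- For a given network, agent-by-agent reasoning with sets of trajectories succeeds exactly when consensus holds uniformly on all lifts. A lift is a network of copies of the agents with the same incoming links (Theorem 2).

The difficulty is necessity. Amplification along an open string may use different aperiodic delays at each agent, and it must be turned into an instability of a finite closed network. For matrices, this step is the formula of Berger and Wang (1992). The formula extends to compact operators (Shulman and Turovskii, 2000; Morris, 2012), but it can fail for two noncompact operators (Rosenthal and Sołtysiak, 1995), and agents acting on the whole time axis are not compact. Theorem 1 proves the formula for them. Compactness is recovered by subtracting two agents whose delays differ only on a unit time interval.

The invariant convex sets used below are in the spirit of Protasov (1997), and lifts are the graph fibrations of Boldi and Vigna (2002). Converse small-gain theorems such as those of Khong and van der Schaft (2018) select a destabilizing system from a whole ball of operators. Here only admissible delays and links may be selected.

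*Notations:* $|\cdot|$ is the maximum norm of a vector and the induced matrix norm. $\mathcal X$ is the space of bounded continuous functions $\mathbb R\to\mathbb R^n$ with the supremum norm $\|\cdot\|$, and $\mathcal X_W$ is its subspace of $W$-periodic functions. Products of spaces carry the maximum norm. The time shift is $(S^cv)(t)=v(t+c)$, and $\mathrm j=\sqrt{-1}$. The spectral radius is $\operatorname{spr}$, written $\operatorname{spr}_W$ for an operator acting on $W$-periodic signals. Spaces are complexified when spectra are discussed. The constant $C$ may change from line to line.

## 2. Problem Statement

### 2.1 Graph theory

Consider agents $1,\dots,m$ and a leader $0$. Agent $k$ listens to $l\ne k$ with weight $a_{kl}\ge0$, and its in-degree is $d_k=\sum_{l\ge0}a_{kl}>0$, with $a_{kk}=0$. Define
$$p_{kl}=a_{kl}/d_k,\qquad P=[p_{kl}]_{k,l=1}^m,\qquad \kappa=\operatorname{spr}P\le1 .$$
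The network is *leader-following* if every agent is reachable from the leader, which is equivalent to $\kappa<1$. It is *leaderless* if all $a_{k0}$ vanish, in which case $\kappa=1$.

For $0\le\kappa\le1$, a *$\kappa$-cycle* is a network with $m\ge2$ in which agent $k$ listens to agent $k-1$ (mod $m$) with weight $\kappa d_k$ and to the leader with weight $(1-\kappa)d_k$.

A *lift* of a network consists of the leader and $\nu$ copies of each agent, for some finite $\nu$. Each copy of $k$ listens to the leader with weight $a_{k0}$. For every $l\ge1$, it listens to one freely chosen copy of $l$ with weight $a_{kl}$. The network is its own lift with $\nu=1$.

### 2.2 System description

The agents obey
$$\dot x_k(t)=Ax_k(t)+Bu_k(t-\tau_k(t)),\qquad u_k=-\sum_{l\ge0}a_{kl}K(x_k-x_l),\tag{1}$$
where $x_k\in\mathbb R^n$ and $\dot x_0=Ax_0$. For a leaderless network, take $x_0=0$. An *admissible* delay is any measurable function $\tau_k:\mathbb R\to[\tau_k^l,\tau_k^u]\subset[0,H]$.

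The *type* of agent $k$ is $(d_k,\tau_k^l,\tau_k^u)$. Copies in a lift keep their type and have independent delays. The errors $z_k=x_k-x_0$ satisfy
$$\dot z_k(t)=Az_k(t)+d_kBK\,(v_k-z_k)(t-\tau_k(t)),\qquad v_k=\sum_{l\ge1}p_{kl}z_l.\tag{2}$$

The network *reaches consensus* if there are $C,\alpha>0$ such that, for all admissible delays and continuous initial functions,
$$|z(t)|\le Ce^{-\alpha t}\sup_{[-H,0]}|z|,\qquad t\ge0 .$$
It *diverges* if $\limsup_{t\to\infty}t^{-1}\log|x_k(t)-x_l(t)|>0$ for some admissible delays, some solution and some link with $a_{kl}>0$.

**Assumption 1.** For each type under consideration, a single agent that listens only to the leader reaches consensus.

This assumption is necessary for consensus on all leader-following networks. It is in force throughout Section 3, where the number of types is always finite.

Let $X_\tau(t,s)$ be the fundamental matrix of (2) with $v_k=0$. Assumption 1 and Gronwall's inequality on $[s,s+H]$ give $|X_\tau(t,s)|\le Ce^{-2\beta(t-s)}$ for some $\beta>0$. The *agent operator*
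$$(\mathcal T_\tau v)(t)=\int_{-\infty}^tX_\tau(t,s)\,dBK\,v(s-\tau(s))\,ds\tag{3}$$
maps $v\in\mathcal X$ to the unique bounded solution of (2). It is causal in both $v$ and $\tau$, and $S^c\mathcal T_\tau=\mathcal T_{S^c\tau}S^c$.

Put $|v|_t=\sup_{s\le t}e^{-\beta(t-s)}|v(s)|$. Equations (2) and (3) give
$$|\mathcal T_\tau v|_t\le C|v|_t,\qquad \operatorname{Lip}(\mathcal T_\tau v)\le C\|v\|.\tag{4}$$
If two delays of the same type agree on $[a,t]$, then $y=(\mathcal T_\tau-\mathcal T_{\tau'})v$ solves the unforced equation there. Hence
$$|y(t)|\le Ce^{-2\beta(t-a)}|v|_a,\qquad |y|_t\le Ce^{-\beta(t-a)}|v|_a.\tag{5}$$

### 2.3 Arrays of operators

Let $Y$ be a real Banach space. A *row* is a finite list of pairs $(R_a,l_a)$, where $R_a$ is a bounded operator on $Y$ and $l_a\in\{1,\dots,m\}$. Fix nonempty sets of rows $\mathcal R_1,\dots,\mathcal R_m$. An *array* is an operator $\mathbf R:Y^{m\nu'}\to Y^{m\nu}$ of the form
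$$(\mathbf Rv)_{k,i}=\sum_aR_a\,v_{l_a,i_a},$$
where the row in $\mathcal R_k$ and the copy indices $i_a$ are chosen separately for each $(k,i)$. It is *square* if $\nu=\nu'$. Define
$$g_N=\sup\|\mathbf R_1\cdots\mathbf R_N\|,\qquad \rho=\lim_Ng_N^{1/N}=\inf_Ng_N^{1/N},\tag{6}$$
where the supremum runs over composable arrays of all sizes and $g_1$ is assumed finite. The number $\rho$ is the *growth rate* of the rows.

For a tuple $\mathcal K=(\mathcal K_1,\dots,\mathcal K_m)$ of subsets of $Y$, let
$$\Phi(\mathcal K)_k=\operatorname{conv}\Big\{\sum_aR_ay_a:\ (R_a,l_a)_a\in\mathcal R_k,\ y_a\in\mathcal K_{l_a}\Big\}.$$
Operations on tuples are componentwise, $\|\mathcal K\|$ is the supremum of the norms of the elements, and $\mathcal B$ is the tuple of unit balls.

The map $\Phi$ is monotone and homogeneous, and $\Phi(\mathcal K+\mathcal K')\subset\Phi(\mathcal K)+\Phi(\mathcal K')$. Since any number of copies is allowed, induction shows that $\Phi^N(\mathcal B)_k$ is the convex hull of the components $(\mathbf R_1\cdots\mathbf R_Nv)_{k,i}$ with $\|v\|\le1$. Thus $\|\Phi^N(\mathcal B)\|=g_N$.

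If $r>\rho$, choose $N$ with $g_N\le r^N$. Then
$$\mathcal K=\sum_{i=0}^{N-1}r^{-i}\Phi^i(\mathcal B)\quad\text{satisfies}\quad\mathcal B\subset\mathcal K,\qquad\Phi(\mathcal K)\subset r\mathcal K,\tag{7}$$
and its sets are bounded, convex and symmetric.

**Lemma 1** (Shulman and Turovskii, 2000; Morris, 2012, Theorem 1.3). For a finite set $\mathsf A$ of compact operators on a Banach space,
$$\lim_N\max_{\Pi\in\mathsf A^N}\|\Pi\|^{1/N}=\limsup_N\max_{\Pi\in\mathsf A^N}(\operatorname{spr}\Pi)^{1/N},$$
where $\mathsf A^N$ is the set of products of length $N$.

Arrays have unbounded size, so the following extension is needed.

**Lemma 2.** If $\Phi(\mathcal B)$ is precompact and $\rho>1$, then some square array has spectral radius greater than one.

*Proof.* Fix $1<r<\rho$. Let $\mathfrak C$ be the family of tuples of compact, convex, symmetric sets that satisfy $r\mathcal K\subset\overline{\Phi(\mathcal K)}$.

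**Step 1: A nonzero member of $\mathfrak C$.** Let $\mathcal K^N$ be the closed convex hull of $\bigcup_{i=1}^Nr^{-i}\Phi^i(\mathcal B)$. Then $c_N=\|\mathcal K^N\|\to\infty$ and
$$r\mathcal K^N\subset\overline{\Phi(\mathcal B)+\Phi(\mathcal K^N)}.$$
For large $N$, the tuple $\mathcal K^N/c_N$ therefore lies in the compact tuple $2\overline{\Phi(\mathcal B)}$. A subsequence converges in the Hausdorff metric, for which $\Phi$ is Lipschitz. The limit has norm one and belongs to $\mathfrak C$.

**Step 2: An almost absorbing member.** The family $\mathfrak C$ is closed under positive scaling, under convex hulls of finite unions, and under $\mathcal K\mapsto\overline{\Phi(\mathcal K)}$. Hence $E_k=\overline{\bigcup_{\mathcal K\in\mathfrak C}\mathcal K_k}$ is a subspace, and $\Phi(E)\subset E$. Let $\mathcal B_E=\mathcal B\cap E$. Since $\Phi(\mathcal B_E)$ is precompact, there is a nonzero $\mathcal K\in\mathfrak C$ with
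$$\Phi(\mathcal B_E)\subset\mathcal K+\tfrac14\mathcal B_E.$$

**Step 3: Finitely many copies.** Choose $0<\varepsilon<\|\mathcal K\|/2$ with $r'=r-2\varepsilon>1$. Let $y=(y_{k,i})_{i\le\nu}$ list an $\varepsilon$-net in each $\mathcal K_k$. The closed convex set
$$\Omega=\{y':\ y'_{k,i}\in E_k,\ \|y'-y\|\le\varepsilon\}$$
does not contain zero. For $y'\in\Omega$, put $V_k=\{y'_{k,1},\dots,y'_{k,\nu}\}$. Then $\mathcal K\subset V+2\varepsilon\mathcal B_E$, so
$$r\mathcal K\subset\overline{\Phi(V)+2\varepsilon\mathcal K+\tfrac\varepsilon2\mathcal B_E}.$$
Subtracting support functions gives $r'\mathcal K\subset\overline{\Phi(V)+\frac\varepsilon2\mathcal B_E}$. The rows of an array are chosen independently, so some convex combination $\mathbf M$ of square arrays satisfies $\|\mathbf My'/r'-y\|<\varepsilon$.

For fixed $\mathbf M$, this inequality is open in $y'$. A locally finite partition of unity therefore gives a continuous map $y'\mapsto\mathbf M(y')y'/r'$ from $\Omega$ into a precompact subset of $\Omega$, where each $\mathbf M(y')$ is a finite convex combination of square arrays. By Schauder's theorem, one such combination has the eigenvalue $r'$.

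The finitely many arrays in this combination are compact, and for every $N$ some product of $N$ of them has norm at least $r'^N$. By Lemma 1, some product has spectral radius greater than one. Placing its factors in a block-cyclic matrix gives the required square array. ∎

## 3. Main Result

Let $P$ be any nonnegative $m\times m$ matrix, and let $\Sigma_1,\dots,\Sigma_m$ be nonempty finite sets of types. Take $Y=\mathcal X$, and let $\mathcal R_k$ consist of the rows $(p_{kl}\mathcal T,l)_{l=1}^m$, where $\mathcal T$ is an agent operator with type in $\Sigma_k$. The resulting arrays are called *layers* and are denoted by $\mathbf T$. Two cases will be used.

- **A given network.** Each $\Sigma_k$ contains only the type of agent $k$. A square layer is a lift together with a choice of delays, and (2) reads $z=\mathbf Tz$. The number $g_N$ is the worst peak gain from the leaves to the root when the incoming links of an agent are unfolded into a tree of depth $N$.
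- **A string.** Here $m=1$, $P=[1]$ and $\Sigma_1=\Sigma$. The growth rate is the *string radius*
$$\rho_\Sigma=\lim_{N\to\infty}\ \sup\|\mathcal T_1\cdots\mathcal T_N\|^{1/N},\tag{8}$$
where each factor has its own type in $\Sigma$ and its own admissible delay.

The first theorem states that finite closed networks with periodic delays capture all the growth of open ones.

**Theorem 1.** Under Assumption 1,
$$\rho=\sup\{\operatorname{spr}_W\mathbf T:\ W>0,\ \mathbf T\text{ a square layer with }W\text{-periodic delays}\}.$$

*Proof.* Clearly $\operatorname{spr}_W\mathbf T\le\rho$. Both sides are homogeneous in $P$, so it suffices to show that the supremum exceeds one when $\rho>1$.

Let $\rho_W$ be the growth rate of the layers with $W$-periodic delays, acting on $\mathcal X_W$. Lemma 2 applies to these layers by (4) and the Arzelà–Ascoli theorem. It is therefore enough to derive a contradiction from
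$$\rho_W\le1<r<\rho\qquad\text{for all }W>0.\tag{9}$$

By (4), there is $C_0\ge1$ such that every layer satisfies $|\mathbf Tv|_t\le C_0|v|_t$. Choose an integer $c_0$ with $C_0\le e^{\beta(c_0-1)}$. A unit input supported in $(-\infty,1-c_0N]$ contributes at most one to the output of $N$ layers at time zero. By shift invariance and a continuous cutoff,
$$g_N\le1+\sup|(\mathbf T_1\cdots\mathbf T_Nv)(0)|,\tag{10}$$
where $\|v\|\le1$ and $v=0$ on $(-\infty,-c_0N]$.

**Step 1: Layers with constant delays.** Call a layer *nominal*, and denote it by $\mathbf N$, if all its delays equal their lower bounds. The claim is that
$$\|\mathbf N_1\cdots\mathbf N_N\|\le Cr^N.\tag{11}$$

Let $f_N(\omega)$ be the supremum of the norms of the frequency responses of such products. It is continuous in $\omega$ and submultiplicative in $N$, and $f_1(\omega)\le C/(1+|\omega|)$. Sinusoids and constants are periodic, so (9) gives $\lim_Nf_N(\omega)^{1/N}\le1$ for each $\omega$.

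Fix $1<r_1<r$. Every point of $[-\infty,\infty]$ has a neighborhood on which $f_N<r_1^N$ for some $N$. Compactness and submultiplicativity give $f_N\le Cr_1^N$ for all $N$ and $\omega$. For $N\ge2$, it follows that
$$f_N(\omega)\le f_1(\omega)^2f_{N-2}(\omega)\le Cr_1^N/(1+\omega^2).$$
By Fourier inversion, the impulse response of the product has norm at most $Cr_1^N$ at every time. The cutoff used in (10) bounds its gain by $1+Cc_0Nr_1^N$, which proves (11).

**Step 2: Compact differences.** For a layer $\mathbf T$ and $q\in\mathbb Z$, let $\mathbf T_{[q]}$ be the same layer with its delays set to their lower bounds on $[q,\infty)$. Define
$$\mathbf D_q=\mathbf T_{[q]}-\mathbf T_{[q-1]}.$$
The two sets of delays differ only on $[q-1,q)$. By causality, (4) and (5),
$$\mathbf D_qv=0\ \text{ on }(-\infty,q-1],\qquad|(\mathbf D_qv)(t)|\le Ce^{-2\beta(t-q)}|v|_q\ \text{ for }t\ge q-1.\tag{12}$$

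From now on, let $Y$ be the space of continuous functions that vanish on $(-\infty,-1]$ and have finite norm
$$\|y\|_Y=\sup_te^{\beta(t+1)}|y(t)|\ge\|y\|.$$
By (12) and the Lipschitz bound in (4), the components of $\mathbf D_0v$ lie in one compact subset of $Y$, for all layers and all $\|v\|\le1$.

Choose $0<\varepsilon<1$, and then an integer $L\ge1$, such that
$$r(1+\varepsilon)^{c_0+2}(4/\varepsilon^2)^{1/L}<\rho.\tag{13}$$
A *block* is an operator of the form
$$\tfrac12\,r^{-(1+L+i)}\,\mathbf D_0\,\mathbf T_1\cdots\mathbf T_L\,\mathbf N_1\cdots\mathbf N_i\,S^q,\qquad i,q\ge0.\tag{14}$$
By (11), the normalized input to $\mathbf D_0$ is bounded independently of $i$ and $q$. Hence the rows of all blocks, regarded as rows on $Y$, satisfy the compactness hypothesis of Lemma 2.

**Step 3: The block rows have growth rate greater than one.** Suppose not. Then every product of $b$ blocks has norm at most $C2^b$.

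For signals that vanish on $(-\infty,-c_0N]$, telescoping gives
$$\mathbf Tv=\mathbf Nv+\sum_{q=1-c_0N}^0\mathbf D_qv\qquad\text{on }(-\infty,0].\tag{15}$$
All operators here are causal, so (15) may be substituted for any factor in (10). Expand the factors from the left according to the following rule. After selecting $\mathbf N$, expand the next factor. After selecting some $\mathbf D_q$, leave the next $L$ factors unexpanded and then resume.

Each resulting term has the form
$$\mathbf U_0\,\mathbf D_{q_1}\mathbf U_1\,\mathbf D_{q_2}\mathbf U_2\cdots\mathbf D_{q_b}\mathbf U_b\,v,\qquad b\le N/L+1.\tag{16}$$
Here $\mathbf U_0$ is a product of nominal layers. Every other $\mathbf U_a$ consists of $L$ arbitrary layers followed by nominal ones, except that $\mathbf U_b$ may be shorter. By (12) and causality, the term vanishes unless $q_1\ge q_2\ge\dots\ge q_b$.

For $b\ge1$, shifting the delays rewrites (16) as
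$$\mathbf U_0S^{-q_1}\,[\tilde{\mathbf D}_0\tilde{\mathbf U}_1S^{q_1-q_2}]\cdots[\tilde{\mathbf D}_0\tilde{\mathbf U}_{b-1}S^{q_{b-1}-q_b}]\,[\tilde{\mathbf D}_0\tilde{\mathbf U}_bS^{q_b}]\,v .$$
Each of the first $b-1$ brackets equals a block times $2r^\ell$, where $\ell$ is its number of layers. By (11) and (12), the last bracket maps bounded signals into $Y$ with norm at most $Cr^\ell$. Applying (11) to $\mathbf U_0$ as well, every term, including the one with $b=0$, is at most $C4^br^N$.

A term is determined by the positions of its $b$ differences and by the nonincreasing sequence $(q_a)$. For a given $b\le N$, the number of terms is therefore at most
$$\binom Nb\binom{c_0N+b}b\le\varepsilon^{-2b}(1+\varepsilon)^{(c_0+2)N}.$$
Substitution in (10) gives
$$g_N\le1+C(N+1)(4/\varepsilon^2)^{N/L+1}(1+\varepsilon)^{(c_0+2)N}r^N,$$
with $C$ independent of $N$. This contradicts (13).

Lemma 2 now provides a square array $\mathbf M$ of block rows and a vector $y\ne0$ with
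$$\mathbf My=\lambda y,\qquad|\lambda|>1.$$
The array $\mathbf M$ is compact on $Y^{m\nu}$ and is also bounded from $\mathcal X^{m\nu}$ to $Y^{m\nu}$.

**Step 4: Periodic extension.** Only finitely many delays occur in $\mathbf M$, counting those in both terms of each $\mathbf D_0$. Replace each by the $W$-periodic extension of its restriction to $[-W/2,W/2)$. This defines an operator $\mathbf M_W$ on $\mathcal X_W^{m\nu}$.

Let $J_Ww=\sum_{i\in\mathbb Z}S^{iW}w$. The maps $J_W:Y\to\mathcal X_W$ are uniformly bounded for $W\ge1$. The claim is that, as $W\to\infty$,
$$\|\mathbf MJ_W-\mathbf M\|\to0\ \text{ on }Y^{m\nu},\qquad\|\mathbf M_W-J_W\mathbf M\|\to0\ \text{ on }\mathcal X_W^{m\nu}.\tag{17}$$

It suffices to treat one block, written $\mathbf D_0\mathbf U$, whose shift is $S^q$. By (4) and (12), $\|\mathbf D_0\mathbf Uv\|_Y\le C|v|_q$. For $W>q+1$, splitting the supremum at $-W/2$ gives
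$$|J_Ww-w|_q\le Ce^{-\beta W/2}\|w\|_Y .$$
This proves the first limit.

For the second, let $\mathbf D_W$ and $\mathbf U_W$ be the periodic versions of $\mathbf D_0$ and $\mathbf U$. Take a periodic $v$ with $\|v\|\le1$, and put $u=\mathbf U_Wv$. Replacing one layer at a time and using (4) and (5) gives $|u-\mathbf Uv|_0\le Ce^{-\beta W/2}$. Hence $J_W\mathbf D_0(u-\mathbf Uv)=O(e^{-\beta W/2})$. It remains to compare $\mathbf D_Wu$ with $J_W\mathbf D_0u$ over one period.

- On $[-W/4,W/4]$, both are within $Ce^{-\beta W/4}$ of $\mathbf D_0u$, by (5) and (12), respectively.
- On $[W/4,3W/4]$, both are at most $Ce^{-\beta W/4}$. For the first, the two sets of delays in $\mathbf D_W$ agree on $[0,W-1)$, so (5) applies. For the second, use (12).

This proves (17).

**Step 5: Contradiction.** Since $\rho_W<r$, construction (7) applies to the periodic layers. The resulting sets $\mathcal K_k\subset\mathcal X_W$ are convex, symmetric and shift invariant. With the normalization in (14), $\mathbf M_W$ maps $\prod_{k,i}\mathcal K_k$ into itself. Therefore $\operatorname{spr}\mathbf M_W\le1$.

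Take a closed disc centered at $\lambda$ that lies in $\{|\mu|>1\}$ and contains no other spectral point of $\mathbf M$. By (17) and the identity
$$(\mu-J_W\mathbf M)^{-1}=\mu^{-1}\big[I+J_W(\mu-\mathbf MJ_W)^{-1}\mathbf M\big],$$
the resolvents $(\mu-\mathbf M_W)^{-1}$ are bounded on its boundary, uniformly for large $W$. They are holomorphic in the disc because $\operatorname{spr}\mathbf M_W\le1$. By the maximum principle, they are uniformly bounded at $\mu=\lambda$.

However, (17) gives $\|(\lambda-\mathbf M_W)J_Wy\|\to0$, whereas $\liminf_W\|J_Wy\|\ge\|y\|>0$. Thus (9) is impossible. ∎

The next theorem concerns one given network. An *individual certificate* consists of a number $0<r<1$ and bounded sets $\mathcal K_k\subset\mathcal X$, each containing a ball around zero, such that
$$v_l\in\mathcal K_l\ \text{ for all }l\quad\Longrightarrow\quad\mathcal T_{\tau_k}\sum_lp_{kl}v_l\in r\mathcal K_k\ \text{ for all admissible }\tau_k.\tag{18}$$
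The $k$th condition involves only the dynamics, incoming weights and delay bounds of agent $k$. No particular shape is imposed on the sets.

**Theorem 2.** Let a network satisfy Assumption 1, and let $\rho$ be its growth rate. The following are equivalent.

1. An individual certificate exists.
2. $\rho<1$, that is, $g_N<1$ for some $N$.
3. All lifts reach consensus with the same constants $C$ and $\alpha$.

Moreover, some lift diverges if and only if $\rho>1$. In that case the delays can be chosen periodic with a common period.

*Proof.* **Step 1: Certificates.** Iterating (18) gives $g_N\le Cr^N$. Conversely, if $\rho<r<1$, then (7) is a certificate. Thus 1 and 2 are equivalent.

**Step 2: Upper bounds on solutions.** For $\alpha\ge-\beta$, define $g_N(\alpha)$ and $\rho(\alpha)$ as in (6), using the norm $\|v\|_\alpha=\sup_te^{-\alpha t}|v(t)|$. By (3), $g_1(\alpha)\le C/(\alpha+2\beta)$.

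A scalar output of $N$ layers at time $t$ has the form $\sum_a\int_{[0,\infty)}v_a(t-s)\,\sigma_a(ds)$ for certain measures $\sigma_a$. Thus $g_N(\alpha)$ is the supremum of the numbers $\sum_a\int e^{-\alpha s}|\sigma_a|(ds)$. By Hölder's inequality, $g_N(\cdot)$ and $\rho(\cdot)$ are log-convex. Since $\rho(-\beta)<\infty$ and $\rho(\alpha)\to0$ as $\alpha\to\infty$, it follows that:

- if $\rho<1$, then $\rho(\alpha)<1$ for some $\alpha<0$;
- if $\rho\le1$, then $\rho(\alpha)<1$ for every $\alpha>0$.

Let $z$ solve a lift $\mathbf T$ with an initial function of norm at most one. Multiply it by a smooth cutoff that equals zero for $t\le0$ and one for $t\ge1$. The product $\tilde z$ solves (2) with an additive forcing supported in $[0,1+H]$. By Gronwall's inequality, this forcing is bounded independently of the lift and the delays.

Hence $\tilde z=\mathbf T\tilde z+f$ with $\|f\|_\alpha\le C$. If $\rho(\alpha)<1$, iteration on each finite horizon gives
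$$\|\tilde z\|_\alpha\le C\sum_{N\ge0}g_N(\alpha)<\infty .$$
Therefore 2 implies 3, and no lift diverges when $\rho\le1$.

**Step 3: Cyclic repetition.** For a square layer $\mathbf T$ and $q\ge2$, define the square layer $\mathbf C_q$ by
$$(\mathbf C_qz)^{(i)}=\mathbf Tz^{(i-1)},\qquad i\in\mathbb Z/q\mathbb Z .$$
If $\mathbf Tz=\lambda z$ and $\mu^q=1$, then $z^{(i)}=\mu^iz$ is an eigenvector of $\mathbf C_q$ with eigenvalue $\lambda/\mu$.

**Step 4: Construction of a diverging lift.** Let $\rho>1$. Theorem 1 gives a periodic square layer with $\operatorname{spr}_W\mathbf T>1$. On periodic signals, consider $\mathbf T(s)=e^{-st}\mathbf Te^{st}$. By (3), this is a holomorphic family of compact operators for $\operatorname{Re}s>-\beta$, and its norm tends to zero as $\operatorname{Re}s\to\infty$.

The spectral radius is continuous on compact operators. Hence, for some $\alpha>0$, the operator $\mathbf T(\alpha)$ has an eigenvalue $\mu_0$ of modulus one. By the analytic Fredholm theorem, $\mu_0-\mathbf T(s)$ is invertible on the boundary of a small closed disc $\Delta\subset\{\operatorname{Re}s>0\}$ centered at $\alpha$.

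For every $\mu$ close enough to $\mu_0$, the operator $\mu-\mathbf T(s)$ is singular at some $s\in\Delta$. Otherwise the maximum principle would bound $(\mu-\mathbf T(\alpha))^{-1}$ along a sequence $\mu\to\mu_0$, which is impossible.

For only finitely many $s\in\Delta$ is $e^{sW}$ an eigenvalue of $e^{AW}$. At each of these points, $\mathbf T(s)$ has finitely many eigenvalues of modulus one. Choose a root of unity $\mu$ near $\mu_0$ that avoids all of them.

Step 3 then gives a lift with a nonzero solution $e^{st}w(t)$, where $w$ is periodic and $\operatorname{Re}s>0$. By the choice of $\mu$, no agent with a nonzero trajectory satisfies $\dot z_k=Az_k$. Every such agent therefore has an incoming link with a nonzero difference, which is again $e^{st}$ times a periodic function. The real or the imaginary part of the solution diverges.

**Step 5: Statement 3 implies statement 2.** By Step 4, statement 3 gives $\rho\le1$. For a square layer $\mathbf T$ and a bounded $z$, the signal $y=\mathbf Tz$ is a bounded solution of the lift on $\mathbb R$, with a forcing of size at most $C\|z-y\|$. Statement 3 and variation of constants give
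$$\|\mathbf Tz\|\le C\|z-\mathbf Tz\|,$$
with $C$ independent of $\mathbf T$. Thus the eigenvalues of all square layers stay a fixed distance from $1$.

If $\rho=1$, Theorem 1 gives eigenvalues with moduli arbitrarily close to one, and Step 3 rotates them arbitrarily close to $1$. Hence $\rho<1$. ∎

When the topology is unknown, the agents enter through one number and the graph through another.

**Theorem 3.** Let $\Sigma$ be a finite set of types satisfying Assumption 1. Then
$$\rho_\Sigma=\sup\big(\operatorname{spr}_W(\mathcal T_1\cdots\mathcal T_N)\big)^{1/N},\tag{19}$$
where the supremum runs over $N$, $W$ and agent operators with types in $\Sigma$ and $W$-periodic delays. Furthermore:

**(a)** A network with types in $\Sigma$ reaches consensus if $\kappa\rho_\Sigma<1$, and it does not diverge if $\kappa\rho_\Sigma\le1$.

**(b)** If $0<\kappa\le1$ and $\kappa\rho_\Sigma>1$, some $\kappa$-cycle with types in $\Sigma$ diverges under periodic delays.

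*Proof.* For $m=1$ and $P=[1]$, a square layer has the form $(\mathbf Tv)_i=\mathcal T_iv_{\pi(i)}$, where $\pi$ maps a finite set into itself. An eigenvector with eigenvalue $\lambda\ne0$ is nonzero on some cycle of $\pi$. If that cycle has length $N$, then $\lambda^N$ is an eigenvalue of the product along it. Theorem 1 now gives (19).

For (a), expand a product of $N$ layers into walks. Each walk contributes its weight times a product of $N$ agent operators, and the weights in one row sum to at most $|P^N|$. Thus $\rho\le\kappa\rho_\Sigma$, and Theorem 2 applies.

For (b), take $m=1$ and $P=[\kappa]$, whose growth rate is $\kappa\rho_\Sigma>1$. The construction in Step 4 of Theorem 2 gives a network in which each agent listens to exactly one other agent, with relative weight $\kappa$. The constructed solution is nonzero on some cycle of this network. That cycle receives input only from itself and the leader, so it is a diverging $\kappa$-cycle. ∎

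**Remark 1.** Formulas (8) and (19) approach $\rho_\Sigma$ from above and from below, and neither involves the size of the network. Any bound $\gamma_N$ on the peak gain of all strings of $N$ agents, for instance one obtained from a Lyapunov–Krasovskii functional, certifies all networks with $\kappa^N\gamma_N<1$. With exact gains, this $N$-dependent test reaches the sharp threshold as $N\to\infty$. No convergence rate or efficient algorithm is claimed.

**Remark 2.** The inequality $\rho>1$ does not mean that the given network diverges. Tests that use its size or its symmetry can succeed beyond this threshold, because a lift need not preserve either.

Since every leader-following network has $\kappa<1$, Theorem 3 gives a condition with no undecided boundary case.

**Corollary 1.** For networks with types in a finite set $\Sigma$ satisfying Assumption 1, the following are equivalent.

1. Every leader-following network reaches consensus.
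2. Every $\kappa$-cycle with $\kappa<1$ reaches consensus.
3. No network, with or without a leader, diverges.
4. No leaderless directed cycle diverges.
5. $\rho_\Sigma\le1$.

*Proof.* Theorem 3(a) shows that 5 implies 1 and 3, which contain 2 and 4. If $\rho_\Sigma>1$, Theorem 3(b) contradicts 2 with $\kappa\in(1/\rho_\Sigma,1)$ and contradicts 4 with $\kappa=1$. ∎

For a leaderless network with $\rho_\Sigma=1$, the corollary excludes exponential divergence. It does not assert convergence.

## 4. Numerical Example

Both examples use the second-order robot model considered by Lee, Lee and Park (2026), and both are solved analytically. Example 1 evaluates the criterion in closed form. Example 2 shows that the two classical tests together cannot replace it. The position of an agent is denoted by $y$, and the position component of its input $v$ by $\bar y$.

**Example 1.** Let
$$\ddot y+\delta\dot y=d\,(\bar y-y)(t-\tau(t)),\qquad\delta>0 .$$
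All leader-following networks with types in $\Sigma$ reach consensus if and only if each type satisfies
$$2d\,(1+\delta\tau^u)\le\delta^2.\tag{20}$$

Suppose that (20) holds, and put $h=\tau^u$, so that $dh<\delta/2$. For $\bar y=0$, consider
$$V=\tfrac12\dot y^2+\tfrac d2y^2+\varepsilon y\dot y+d\int_{t-h}^t(s-t+h)\dot y(s)^2ds .$$
At $\varepsilon=0$,
$$\dot V\le-(\delta-\tfrac32dh)\dot y^2-\tfrac d2\int_{t-h}^t\dot y^2 .$$
For small $\varepsilon>0$, the cross term supplies a negative multiple of $y^2$, and $V$ decays exponentially. Thus Assumption 1 holds.

Now take a periodic delay and a complex periodic $C^1$ input. Put $e=\bar y-y$ and $w(t)=e(t-\tau(t))-e(t)$. In $L_2$ over one period, $\|w\|_2\le h\|\dot e\|_2$ and $\dot y=d(\partial_t+\delta)^{-1}(e+w)$. Parseval's identity gives
$$\|\dot{\bar y}\|_2^2-\|\dot y\|_2^2=\|\dot e\|_2^2+2\operatorname{Re}\langle\dot e,\dot y\rangle\ge\Big(1-\frac{2d}{\delta^2}-\frac{2dh}\delta\Big)\|\dot e\|_2^2\ge0 .$$
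An eigenvector of a periodic product with $|\lambda|>1$ would therefore have a constant position. This is impossible, since the output depends only on the input position and constant positions are reproduced exactly. By (19), $\rho_\Sigma\le1$.

Conversely, suppose that (20) fails for some type. If Assumption 1 fails, so does consensus. Otherwise, use the constant delay $\tau^u$, for which the loop transfer function is $G(s)=de^{-s\tau^u}/(s^2+\delta s)$. As $\omega\to0$,
$$\operatorname{Re}G(\mathrm j\omega)\to-d(1+\delta\tau^u)/\delta^2<-\tfrac12 .$$
Hence $|G/(1+G)|>1$ at low frequencies, and $\rho_\Sigma>1$.

**Example 2.** Let
$$A=\begin{bmatrix}0&1\\-9&-2\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}-4&0\end{bmatrix},$$
with all in-degrees equal to one and all delays in $[0,h]$. Without delay, the transfer function from $\bar y$ to $y$ is
$$T(s)=\frac{-4}{s^2+2s+5},\qquad|T(\mathrm j\omega)|^2=\frac{16}{(\omega^2-3)^2+16},\qquad T(\mathrm j\sqrt3)=e^{2\pi\mathrm j/3}.$$
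Assumption 1 holds for small $h$. Table 1 is proved below.

*Table 1. Supremum of the bounds $h$ that give consensus on all leader-following networks in Example 2.*

| Delays | Margin |
|---|---|
| Heterogeneous and constant | positive |
| Homogeneous and time-varying | positive |
| Heterogeneous and time-varying | zero |

*Heterogeneous constant delays.* With $Q=9-\omega^2+2\mathrm j\omega$, the gain of an agent at frequency $\omega\ge0$ is $4/|Q-4e^{-\mathrm j\omega\tau}|$. Moreover,
$$|Q-4e^{-\mathrm j\omega\tau}|^2-16=(\omega^2-3)^2+8(9-\omega^2)(1-\cos\omega\tau)+16\omega\sin\omega\tau .$$
Let $\tau\le1/4$. For $\omega\le3$, all three terms are nonnegative. For $3<\omega\le4$, their sum is at least $36-28$. For $\omega>4$, the left side is nonnegative because $|Q|\ge8$.

Thus all gains are at most one. For small $h$, formula (19) and Corollary 1, applied to types with $\tau^l=\tau^u\le h$, give consensus.

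*Homogeneous time-varying delay.* Triangularizing $P$ reduces the network to a cascade of the equations
$$\ddot y+2\dot y+9y=4(1-\mu)\,y(t-\tau(t)),\qquad|\mu|<1.\tag{21}$$
For $|\mu|\le1$, the delay-free equation is exponentially stable except at $\mu=e^{\pm2\pi\mathrm j/3}$. Outside fixed neighborhoods of these two points, compactness and robustness to small delays give a uniform positive margin. By conjugation, it remains to treat $\mu$ near $e^{-2\pi\mathrm j/3}$.

Let $s_1,s_2$ be the delay-free roots, and put $\gamma=4(1-\mu)/(s_1-s_2)$. At the critical point,
$$s_1=\mathrm j\sqrt3,\qquad s_2=-2-\mathrm j\sqrt3,\qquad\gamma s_1=3e^{\mathrm j\pi/3}.$$
Choose the neighborhood so that $\operatorname{Re}(\gamma s_1)\ge1$ and $\operatorname{Re}s_2\le-3/2$. With $y=a+b$ and $\dot y=s_1a+s_2b$, equation (21) becomes
$$\dot a=s_1a+u,\qquad\dot b=s_2b-u,\qquad u=-\gamma\int_{t-\tau}^t(s_1a+s_2b)\,ds.$$

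Put $Z=\int_{t-h}^t(|b|^2+|u|^2)\,ds$. For $h\le1$, $t\ge h$ and $s\in[t-\tau,t]$, variation of constants gives $|a(s)-a(t)|\le C(\tau|a(t)|+\sqrt{\tau Z})$. Hence
$$|u+\gamma s_1\tau a|\le C\big(\tau^2|a|+\sqrt{\tau Z}\big),\qquad|u|^2\le Ch\big(\tau|a|^2+Z\big).$$
For small $h$, it follows that
$$\tfrac d{dt}|a|^2\le(2\operatorname{Re}s_1-\tau)|a|^2+CZ,\qquad\tfrac d{dt}|b|^2\le-2|b|^2+|u|^2 .$$
Consider the functional
$$V=|a|^2+|b|^2+h^{-1}\int_{t-h}^t(s-t+h)(|b|^2+|u|^2)\,ds .$$
For all $h$ below a bound independent of $\mu$, it satisfies $\dot V\le2\operatorname{Re}s_1\,|a|^2-|b|^2-Z$. Since $\operatorname{Re}s_1<0$ when $|\mu|<1$, equation (21) is exponentially stable.

*Heterogeneous time-varying delays.* Let $\omega=\sqrt3$, $W=2\pi/\omega$ and $\tau=h\theta$, where
$$\theta(t)=\cos^4\omega t=\tfrac38+\tfrac12\cos2\omega t+\tfrac18\cos4\omega t .$$
The position satisfies $y=T\bar y+T[e(\cdot-\tau)-e]$ with $e=\bar y-y$. On $W$-periodic $C^2$ functions, the position map therefore has the norm expansion
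$$\mathcal T_{h\theta}=T-hT\theta\,\partial_t(I-T)+O(h^2).$$
Put $\zeta=\mathrm j\omega(1-T(\mathrm j\omega))=3e^{\mathrm j\pi/3}$, and define
$$U_h=S^c\mathcal T_{h\theta},\qquad\omega c=-\tfrac{2\pi}3+\tfrac38h\operatorname{Im}\zeta .$$
Because $T$ gains two derivatives, $U_h$ is differentiable in norm at $h=0$.

The compact Fourier multiplier $U_0$ has the semisimple eigenvalue $1$, with eigenspace spanned by $e^{\pm\mathrm j\omega t}$. The derivative of $U_h$, compressed to this space, is
$$-\begin{bmatrix}\frac38\operatorname{Re}\zeta&\frac14\bar\zeta\\[2pt]\frac14\zeta&\frac38\operatorname{Re}\zeta\end{bmatrix},$$
whose eigenvalues are $3/16$ and $-21/16$. By first-order perturbation theory (Kato, 1976), $U_h$ has an eigenvalue $1+\frac3{16}h+o(h)$.

Up to a time shift, $U_h^N$ is a string of $N$ agents whose delays are shifted copies of $h\theta$. Hence
$$\rho_\Sigma\ge1+\tfrac3{16}h+o(h)>1$$
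for all small $h>0$. By Theorem 3, for every $h>0$ some leader-following cycle diverges with delays in $[0,h]$.

## 5. Conclusion

This study characterized the individual delay bounds that guarantee consensus on every leader-following digraph, for identical linear agents of finitely many types that are stable in isolation. The condition is $\rho_\Sigma\le1$, and whenever it fails, a finite directed cycle with periodic delays diverges. For a given network, an individual certificate exists exactly when all lifts reach consensus uniformly. Example 2 showed that checking a common time-varying delay and heterogeneous constant delays does not suffice. Convergence of leaderless networks at $\rho_\Sigma=1$ and the sharp threshold for undirected graphs are not settled here.
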